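# Exponentially many local minima with non-differentiable surrogate loss in a doubly robust classification framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear decision rules are often fitted with a hinge or other piecewise linear surrogate loss and augmented inverse probability weights. Individual weights can be negative even when the population risk is convex. We ask how many local minima the empirical risk then has. For a design with Gaussian irrelevant covariates and weights that are unbounded below, we show that the logarithm of this number is of exact order $p$ in probability. This holds for every sample size $n\gg p^4$, however large. The minima survive local kernel smoothing at any constant multiple of the bandwidth $p/n$, but merge into one when the bandwidth is a large multiple of $p/n$ times the absolute weight. The lower bound rests on a second moment inequality for sign patterns that is valid for an arbitrary measurable vector field. We also show that, even when $p\gg n$, every stationary point of the penalized risk in a fixed neighborhood of the target attains the usual sparse rate.

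## 1 Introduction

Many decision problems reduce to weighted classification. A leading case is the estimation of an individualized treatment rule (Zhao et al., 2012), where augmented inverse probability weights protect against model misspecification (Zhao et al., 2019). Liang et al. (2024) developed tests and confidence intervals for a linear rule fitted with such weights and a piecewise linear convex surrogate. Their procedure starts from a minimizer of the weighted empirical risk. When the weights have nonnegative conditional means, the population risk is convex. The empirical risk is not, because each negative weight turns a convex kink into a concave one.

This loss of convexity is familiar from learning with noisy or incomplete labels (Natarajan et al., 2013; du Plessis et al., 2015). It can be avoided by moving a negative weight to the opposite label (Liu et al., 2018), but that generally changes the coefficients on which inference is sought. For smooth losses it is often harmless. Mei et al. (2018) showed that the empirical risk inherits the nondegenerate critical points of the population risk, and has no others, once $n\gtrsim p\log p$. Montanari and Saeed (2026) gave conditions for a trivial landscape when $n$ is proportional to $p$.

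Less is known about how many minima are present in a typical sample. Maillard et al. (2020) and Asgari et al. (2025) used the Kac–Rice formula to study expected counts for smooth losses. As the latter authors stress, a large expectation does not imply that many minima typically exist. Closest in spirit to our question, Wang et al. (2026) used Kac–Rice formulas to show that a benign population landscape need not carry over to the empirical risk in a nonsmooth problem with Gaussian measurements. To our knowledge, the typical number of minima has not been determined for a piecewise linear empirical risk whose population version is convex with a positive definite Hessian.

We determine its exponential order. The number lies between $e^{cp}$ and $e^{Cp}$ with probability as close to one as desired, and collecting more data does not change this. We also find the order of the bandwidth at which the local kernel of Liang et al. (2024) restores uniqueness. Finally, we show that the multiplicity does not affect the rate of the initial estimator in high dimension.

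The main difficulty is that the solution of a nonconvex piecewise linear problem can jump under a tiny perturbation. We therefore prove a counting result that assumes no continuity at all. It uses a weighted and balanced second moment, an idea due to Achlioptas and Peres (2004). The new step is a Hermite expansion argument that bounds this moment uniformly over the solution map.

Section 2 describes the empirical risk and its smoothed versions. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Classification with signed weights

### 2.1 The empirical risk

We observe $n$ independent copies of $(X,W_1,W_{-1})$ with $X\in\mathbb R^p$. For a fixed piecewise linear convex function $\phi$, let
$$
\ell(f)=W_1\phi(f)+W_{-1}\phi(-f),\qquad \widehat L(\beta)=\widehat{\mathbb E}_n[\ell(X^\top\beta)],\qquad L(\beta)=\mathbb E[\ell(X^\top\beta)].
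$$
Denote the minimizer of $L$ by $\beta^*$. Up to a term free of $f$,
$$
\ell(f)=\omega_0f+\frac12\sum_{j=1}^J\omega_j|f-\tau_j|,\tag{1}
$$
where the kinks $\tau_j$ are distinct and the $\omega_j$ are linear in $(W_1,W_{-1})$. For the hinge loss, the kinks are $\pm1$ and the jumps are $W_{\pm1}$.

For an individualized treatment rule with treatment $A$, outcome $Y$, propensity $p_a$ and working outcome model $\bar Q_a$, the weights are
$$
W_a=\bar Q_a(X)+\frac{1\{A=a\}}{p_a(X)}\{Y-\bar Q_a(X)\}.\tag{2}
$$
With Gaussian outcome errors, they take arbitrarily large negative values.

### 2.2 Local kernel smoothing

Let $K$ be odd, nondecreasing, continuously differentiable and equal to the sign function outside $(-1,1)$. The local kernel displayed by Liang et al. (2024) has this form after an affine rescaling. Write $|t|_h$ for the function that has derivative $K(t/h)$ and equals $|t|$ when $|t|\ge h$, and set $|t|_0=|t|$.

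For constants $b=(b_0,b_1)\in[0,\infty)^2$, define $\widehat L_b$ by smoothing the $j$-th term of (1) with the bandwidth
$$
(b_0+b_1|\omega_j|)\,p/n .
$$
The choice $b=0$ gives $\widehat L$ itself. The choice $b_1=0$ gives a common bandwidth for all observations.

**Remark 1.** The following heuristic explains the scale. Moving one observation across its kink shifts its own fitted value by an amount of order $|\omega_j|p/n$. When $\omega_j<0$, the shift points away from the kink, so an observation this close to the kink is stable on either side. There are order $p$ such observations. They interact with each other and with all the other kinks, and the proof has to control these interactions exactly.

## 3 Theoretical properties

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $M\ge1$ is a constant. We assume the following conditions.

(a) $\mathbb E\exp\{(X^\top v)^2/M^2\}\le2$ for every unit vector $v$. The first covariate satisfies $|X_1|\le M$ and has a conditional density given $X_{-1}$ bounded by $M$. Moreover, $|\beta_1^*|\ge1/M$.

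(b) $\mathbb E[\exp(W_a^2/M^2)\mid X]\le2$ and $\mathbb E[W_a\mid X]\ge0$ for $a=\pm1$.

(c) $L(\beta^*+v)-L(\beta^*)\ge\|v\|^2/M$ whenever $\|v\|\le1/(2M)$.

Condition (a) requires one continuous covariate with a nonzero coefficient, as in Liang et al. (2024). Conditions (b) and (c) make $L$ convex with a well-separated minimum.

### 3.1 The number of local minima

To count minima, we let the dimension grow by adding irrelevant covariates.

(d) $X=(Z,U)$, where $Z\in\mathbb R^{p_0}$ is bounded and contains $X_1$. The law of $(Z,W_1,W_{-1})$ is fixed, and $U\sim N(0,I_{p-p_0})$ is independent of it. The conditional density of $X_1$ is continuous in $x_1$, and the conditional law of the weights given $Z$ is weakly continuous in $x_1$. The law of $\ell'(X^\top\beta^*)Z$ has a nonzero absolutely continuous part.

(e) For some $j_*\ge1$, the density of $X^\top\beta^*$ is positive at $\tau_{j_*}$, and $\inf_z\mathbb P(\omega_{j_*}\le-w\mid Z=z)>0$ for every $w$.

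By symmetry, the $U$-block of $\beta^*$ is zero. The tail requirement in (e) holds for the hinge loss with the weights (2), Gaussian errors, overlap, and bounded nuisance functions of $Z$.

Define
$$
H_\pm=\sum_{j=1}^J\mathbb E\big[(\omega_j)_\pm\,\delta(\tau_j-X^\top\beta^*)XX^\top\big],\qquad H=H_+-H_-,
$$
where $\delta(\cdot)$ is the Dirac function. The matrix $H\succeq(2/M)I$ is the Hessian of $L$ at $\beta^*$. It is block diagonal, and its $U$-block is $\kappa I$ for a constant $\kappa>0$.

In Theorems 1 and 2, $r_0>0$ is a sufficiently small constant, not depending on $n$ or $p$.

**Theorem 1.** *Assume Conditions (a)–(e), $p\to\infty$ and $p^4/n\to0$. Fix $b_0\ge0$ and $0\le b_1<1/(2\kappa)$. Let $N$ be the number of local minimizers of $\widehat L_b$ in $\{\|\beta-\beta^*\|\le r_0\}$.*

*(i) For every $\eta>0$ there is $c>0$ such that*
$$
\liminf\ \mathbb P\big(N\ge e^{cp}\big)\ge1-\eta .
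$$

*(ii) There is a constant $C$ such that, with probability tending to one, $N\le e^{Cp}$, all these minimizers are strict, and any two of them are within distance $Cp/n$.*

There is no upper limit on $n$. Additional data shrink the cluster of minima, but $\log N$ stays of order $p$. Since $b_0$ is arbitrary, no common bandwidth of order $p/n$ removes the cluster. A bandwidth proportional to the weight does.

**Theorem 2.** *Assume Conditions (a)–(d), $p\to\infty$ and $p^4/n\to0$. There is a constant $b^*$ with the following property. For fixed $b_0\ge0$ and $b_1\ge b^*$, with probability tending to one, $\widehat L_b$ has exactly one stationary point in $\{\|\beta-\beta^*\|\le r_0\}$.*

### 3.2 Counting consistent sign patterns

To prove the lower bound, we assign $k\asymp p$ negatively weighted observations to sides of their kinks and minimize the resulting objective. We obtain a local minimizer of $\widehat L_b$ if every one of them ends up on its assigned side. The available bound on the failure probability of one observation is a small constant, so a union bound over $k$ observations is useless. The next result replaces it.

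**Proposition 1.** *For every $\eta>0$ there are $\Lambda,\delta_0,k_0>0$ such that the following holds for $k\ge k_0$ and all dimensions $d,d'$. Let $y,x_1,\dots,x_k\sim N(0,I_d)$ and $g\sim N(0,I_{d'})$ be independent. Let $\nu_i\ge0$ and $\alpha_i\in\mathbb R^{d'}$ be nonrandom, with $\nu_i^2+\|\alpha_i\|^2\le\delta_0/k$. Let $\mathbf e$ be any Borel map from $\mathbb R^{d+d'}$ to the unit ball of $\mathbb R^d$. For $\sigma\in\{-1,1\}^k$, set*
$$
y_\sigma=y+\sum_i\sigma_i\nu_ix_i,\qquad g_\sigma=g+\sum_i\sigma_i\alpha_i,\qquad \mathbf e_\sigma=\mathbf e(y_\sigma,g_\sigma).
$$
*With probability at least $1-\eta$, at least $e^{k/2}$ sign vectors satisfy*
$$
\sigma_i\,x_i^\top\mathbf e_\sigma\ \ge\ \frac{\nu_i\,y_\sigma^\top\mathbf e_\sigma}{1+\sum_j\nu_j^2}-\Lambda\qquad\text{for all }i\le k.\tag{3}
$$

In our application, $\mathbf e$ is the solution map of the optimization problem formed by the remaining observations. The first term on the right of (3) is the influence of observation $i$ on its own fitted value.

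### 3.3 Stationary points in high dimension

Write $\widehat L=\widehat L_+-\widehat L_-$, where $\widehat L_-$ collects the terms of (1) with negative jumps. Both parts are convex. We call $\beta$ a stationary point of the penalized risk if
$$
0\in\partial\widehat L_+(\beta)-\partial\widehat L_-(\beta)+\lambda\,\partial\|\beta\|_1 .
$$
Every local minimizer is stationary. The next theorem is a nonsmooth counterpart of results of Loh and Wainwright (2015). It does not use (d) or (e).

**Theorem 3.** *Assume Conditions (a)–(c) and $\log(np)\le n$, and let $s^*=\|\beta^*\|_0$. There is $C=C(M,\phi)$ such that, if $\lambda\ge C\sqrt{\log(np)/n}$, the following holds with probability at least $1-C/n$. Every stationary point $\widetilde\beta$ with $\|\widetilde\beta-\beta^*\|\le1/(2M)$ satisfies*
$$
\|\widetilde\beta-\beta^*\|\le C\sqrt{s^*}\,\lambda,\qquad \|\widetilde\beta-\beta^*\|_1\le Cs^*\lambda .
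$$

The theorems of Liang et al. (2024) take the $\ell_2$ rate of the initial estimator as an input. Theorem 3 supplies such a rate without global optimization.

## 4 Discussion

A convex piecewise linear surrogate with doubly robust weights can have exponentially many empirical minima at arbitrarily large sample sizes. They lie within $O(p/n)$ of each other, and smoothing at that scale, in proportion to the weights, merges them.

Several questions remain open. First, Condition (e) excludes bounded weights, such as those used for missing labels. Our proof needs some observations whose influence on themselves exceeds the roughness of the rest of the objective. Second, we identify the order of $\log N$ but not the limit of $p^{-1}\log N$, and our constant $c$ depends on $\eta$. We also do not locate the transition within $1/(2\kappa)\le b_1<b^*$. Third, Theorems 1 and 2 concern the unpenalized risk with $n\gg p^4$. We have not counted the minima of the penalized risk when $p\gg n$.

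## Appendix A. Proof of Proposition 1

Inequality (3) is preserved when $\mathbf e_\sigma$ is multiplied by a number in $[0,1]$. We may therefore assume $\|\mathbf e\|=1$.

**Step 1: the weights.** Let $\xi\sim N(0,1)$. Choose an odd smooth function $\chi_1$ with $|\chi_1|\le1$ that vanishes for $|t|\le\Lambda-2$ and equals $\operatorname{sgn}(t)$ for $|t|\ge\Lambda-1$. Its first two derivatives can be bounded independently of $\Lambda$. Fix an odd smooth $\chi_0$ supported on $[-1,1]$ with $\mathbb E[\xi\chi_0(\xi)]=1$, and put
$$
\chi=\chi_1-\mathbb E[\xi\chi_1(\xi)]\,\chi_0 .
$$
For large $\Lambda$ we have $|\chi|\le1$. The normalized Hermite coefficients $\hat\chi_j$ vanish for $j=0,1$, and
$$
\varrho:=\sum_{j\ge2}j^4\hat\chi_j^2=\mathbb E\{\chi''(\xi)-\xi\chi'(\xi)\}^2\to0\qquad(\Lambda\to\infty).
$$

Let $V_i=1+\sum_{j\le i}\nu_j^2$ and $\theta_i=\arctan(\nu_i/\sqrt{V_{i-1}})\le\nu_i$. Starting from $y_0=y$, define
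$$
y_i=y_{i-1}\cos\theta_i+\sigma_ix_i\sin\theta_i,\qquad z_i=x_i\cos\theta_i-\sigma_iy_{i-1}\sin\theta_i .
$$
For fixed $\sigma$ these are orthogonal transformations. Hence $y_k=y_\sigma/\sqrt{V_k}$ and $z_1,\dots,z_k$ are independent standard Gaussian vectors. Inverting the transformation gives
$$
x_i=\frac{\sigma_i\nu_i}{V_k}y_\sigma+z_i\cos\theta_i-\sum_{j>i}\frac{\sigma_i\sigma_j\nu_i\nu_j}{\sqrt{V_{j-1}V_j}}\,z_j.\tag{4}
$$
The variables $\xi_i=z_i^\top\mathbf e_\sigma$ are independent standard normal and independent of $(y_\sigma,g)$.

With $\varphi$ the density of $g$, set
$$
\pi_\sigma=\sqrt{\frac{\varphi(g_\sigma)}{\varphi(g)}}\ \prod_{i=1}^k\{1+\sigma_i\chi(\xi_i)\}\ge0,\qquad \mathcal Z=2^{-k}\sum_\sigma\pi_\sigma .
$$
Then $\mathbb E\pi_\sigma=\exp(-\|\sum_i\sigma_i\alpha_i\|^2/8)$, so $\mathbb E\mathcal Z\ge1-\delta_0/8$. We shall prove that, for a universal constant $\lambda_0$ and $\varrho<1/\lambda_0$,
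$$
\mathbb E\mathcal Z^2\le e^{\delta_0}/(1-\lambda_0\varrho).\tag{5}
$$

**Step 2: an inequality for one sign.** In this step and the next, $g$ is integrated against Lebesgue measure and all other variables against standard Gaussian measure. Functions may take values in a Hilbert space. Let $\mathcal K$ be the space of functions on $\mathbb R^d$ whose Hermite components $f_j$ vanish for $j=0,1$, with squared norm $\sum_jj^4\|f_j\|^2$.

For $0\le\theta\le\pi/4$ and $\alpha\in\mathbb R^{d'}$, consider the unitary operator
$$
Tf(y,x,g)=f(y\cos\theta+x\sin\theta,\ x\cos\theta-y\sin\theta,\ g+\alpha),
$$
and let $T_\pm=(T\pm T^{-1})/2$. Take the Fourier transform in $g$. At frequency $\mathbf q$, the translation becomes multiplication by $e^{\mathrm i\psi}$ with $\psi=\mathbf q^\top\alpha$. Put
$$
d_l=\min(1,l\theta^2)+\sin^2\psi .
$$
Let $\mathcal D(f)$ be the squared norm of $f$ computed with the extra weight $d_l$ on the component of degree $l$ in $y$ and frequency $\mathbf q$. Note that $\mathcal D(f)\le2\|f\|^2$.

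Suppose $f$ does not depend on $x$, and $\tilde f$ belongs to $\mathcal K$ as a function of $x$. We claim that, for a universal constant $C_0$,
$$
\|T_+f+T_-\tilde f\|^2\le\|f\|^2-\tfrac1{12}\mathcal D(f)+C_0\mathcal D(\tilde f)+C_0\theta^2\|\tilde f\|^2.\tag{6}
$$
In the variable $x$, the left side uses the $L^2$ norm and the right side uses the $\mathcal K$ norm.

The operator $T$ preserves the frequency and the total Hermite degree $t$ in $(y,x)$, so we fix both. Hermite polynomials of total degree $t$ correspond isometrically to symmetric tensors in $(\mathbb C^2\otimes\mathbb C^d)^{\otimes t}$. The rotation acts as a $t$-fold tensor power on $(\mathbb C^2)^{\otimes t}$. Index a basis of this space by words of length $t$ in the letters $y$ and $x$. The degree in $x$ is the number of letters $x$, which we call the level. Thus $f$ has level $0$, and $\tilde f=\sum_{j\ge2}\tilde f_j$ with $\tilde f_j$ of level $j$. We need three estimates, all in $L^2$.

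First, $\|T_+f\|^2=\|f\|^2-\|T_-f\|^2$, and
$$
\|T_-f\|^2=\tfrac12\{1-\cos(2\psi)\cos^t(2\theta)\}\|f\|^2\ge\tfrac16d_t\|f\|^2 .
$$
The inequality holds because the expression in braces is at least $\sin^2\psi$ and at least $1-e^{-t\theta^2}$.

Second, the generator of the rotation changes one letter, with coefficient $\pm1$. By the Schur test, its parts from level $j$ to levels $j+1$ and $j-1$ have norms at most $\sqrt{(j+1)(t-j)}$ and $\sqrt{j(t-j+1)}$. Therefore
$$
\|T_-\tilde f_j\|\le\Big[|\sin\psi|+\min\big\{1,\,2\theta\sqrt{(j+1)t}\big\}\Big]\|\tilde f_j\| .
$$
The Cauchy–Schwarz inequality gives $\|T_-\tilde f\|^2\le Cd_t\sum_jj^3\|\tilde f_j\|^2$.

Third, $\langle T_+f,T_-\tilde f\rangle=-\frac14\langle(T^2-T^{-2})f,\tilde f\rangle$. The part of $T^{\pm2}f$ in levels at least $2$ has squared norm
$$
\mathbb P\{\mathrm{Bin}(t,\sin^22\theta)\ge2\}\,\|f\|^2\le Cd_t^2\|f\|^2 .
$$
This is where the absence of a level-one component matters. It follows that
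$$
2|\langle T_+f,T_-\tilde f\rangle|\le\tfrac1{12}d_t\|f\|^2+Cd_t\sum_j\|\tilde f_j\|^2 .
$$

Finally, $\tilde f_j$ has degree $t-j$ in $y$, and $d_t\le d_{t-j}+j\theta^2$. Adding the three estimates, summing over $t$ and integrating over frequencies proves (6).

**Step 3: iteration.** For $m\ge0$, let
$$
\Xi_{k,m}(y,g;w_1,\dots,w_m)=\sqrt{\varphi(g)}\prod_{l=1}^m\chi\big\{w_l^\top\mathbf e(\sqrt{V_k}\,y,g)\big\}.
$$
With the $\mathcal K$ norm in each $w_l$, we have $\|\Xi_{k,m}\|^2=\varrho^m$. For $i=k,\dots,1$, define
$$
\Xi_{i-1,m}=T_+\Xi_{i,m}+T_-\Xi_{i,m+1}.
$$
Here $T$ has parameters $(\theta_i,\alpha_i)$ and acts on $(y,x_i,g)$. The function $\Xi_{i,m}$ is constant in $x_i$, and the last argument $w_{m+1}$ of $\Xi_{i,m+1}$ is renamed $x_i$.

Step $i$ averages over $\sigma_i$ and chooses one of the two terms in $1+\sigma_i\chi(\xi_i)$. Hence $\Xi_{0,0}=\sqrt{\varphi(g)}\,\mathcal Z$.

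Let $\lambda_0=12C_0$ and $\mathcal L_i=\sum_m\lambda_0^m\|\Xi_{i,m}\|^2$. Multiply (6) by $\lambda_0^m$ and sum over $m$. Each positive $\mathcal D$ term is canceled by the negative one with the next index. Thus $\mathcal L_{i-1}\le(1+\theta_i^2)\mathcal L_i$. Since $\mathbb E\mathcal Z^2\le\mathcal L_0$ and $\mathcal L_k=(1-\lambda_0\varrho)^{-1}$, this proves (5).

**Step 4: counting.** By (5) and the bound on $\mathbb E\mathcal Z$, the quantity $\mathbb E(\mathcal Z-1)^2$ is arbitrarily small for large $\Lambda$ and small $\delta_0$.

Discard $\sigma$ if $\pi_\sigma>e^{k/10}$ or $(\delta_0/k)\sum_j|\xi_j|>1$. We have $\mathbb E\pi_\sigma^2\le(1+\varrho)^k$ and $\mathbb E[\pi_\sigma|\xi_j|]\le2$. So the expected contribution of the discarded vectors to $\mathcal Z$ is at most $e^{(\varrho-1/10)k}+2\delta_0$.

For suitable constants, the remaining vectors therefore contribute at least $1/2$ with probability at least $1-\eta$. In that case at least $2^{k-1}e^{-k/10}\ge e^{k/2}$ of them have $\pi_\sigma>0$. Positivity forces $\sigma_i\xi_i>-(\Lambda-1)$ for every $i$. Together with (4), this gives (3). ∎

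## Appendix B. Expansions at a fixed point

Rescale by $\beta=\beta^*+u/n$ and $F(u)=n^2\widehat L_b(\beta)$. Up to an affine function, $F=F_+-F_-$, where
$$
F_\pm(u)=\frac12\sum_{i=1}^n\sum_{j=1}^J(\omega_{ij})_\pm|r_{ij}(u)|_{h_{ij}},
$$
$$
r_{ij}(u)=n(X_i^\top\beta^*-\tau_j)+X_i^\top u,\qquad h_{ij}=(b_0+b_1|\omega_{ij}|)p .
$$
A subgradient of a difference of convex functions means a difference of their subgradients.

**Lemma 1.** *Assume (a)–(d) and $p/n\to0$. For each $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that the following hold for large $n$ and every nonrandom $u$ with $\|u\|\le c_\epsilon n$.*

*(i) Let $C_\epsilon p\le\rho\le c_\epsilon n$. With probability at least $1-e^{-c_\epsilon\rho}$, for all $\|v\|\le\rho$, every subgradient of $F_\pm$ at $u+v$ is within $\epsilon\rho$ of $\nabla F_\pm(u)+H_\pm v$.*

*(ii) If $\widetilde F$ is defined with another fixed kernel and another fixed $b$, then $\mathbb P\{\|\nabla F(u)-\nabla\widetilde F(u)\|>tp\}\le e^{-ctp}$ for $t\ge C$.*

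*(iii) If $b_1\ge1$, then $\mathbb E\|\nabla^2F_\pm(u)\|^{2p}\le C^p$, and $\nabla^2F(u)$ is positive definite except with probability $2\cdot9^pe^{-cb_1p}$. Here $c$ and $C$ do not depend on $b$.*

*Proof.* At all points considered, $|\beta_1|\ge1/(2M)$. Given $X_{-1}$, each residual $r$ therefore has density at most $C/n$. Split according to the integer part of $|\omega|$ and use (b). For $l\ge1$ and any $t\ge0$ that is a function of $X_{-1}$, this gives
$$
n\,\mathbb E\big[|\omega|^l1\{|r|\le t+h\}\mid X_{-1}\big]\le C^ll^{l/2}(t+p),\qquad
n\,\mathbb E\Big[\frac{|\omega|}{h}1\{|r|\le h\}\Bigm| X_{-1}\Big]\le C.\tag{7}
$$
The second bound is for $b\ne0$, with $0/0=0$, and its constant is free of $b$. We also use $|X^\top v|\le M\|v\|+|X_{-1}^\top v_{-1}|$, whose right side is a sub-Gaussian function of $X_{-1}$.

The Hessian of $\mathbb EF_\pm$ at $u$ is $n\sum_j\mathbb E[(\omega_j)_\pm K'(r/h)(2h)^{-1}XX^\top]$, with a Dirac function in place of the kernel when $b=0$. Condition on $X_{-1}$ and integrate over $r/p$ in place of $X_1$. As $\|u\|/n\to0$ and $p/n\to0$, the corresponding value of $X_1$ converges in probability to the value at which $X^\top\beta^*=\tau_j$. Since $\int K'=2$, Condition (d) and dominated convergence show that this Hessian is $H_\pm+o(1)$ in operator norm. The dimension plays no role, because each quadratic form involves only two projections of $U$.

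(i) The function $B(v)=F_\pm(u+v)-F_\pm(u)-\nabla F_\pm(u)^\top v$ is convex. One kink contributes at most $|\omega||X^\top v|1\{|r(u)|\le|X^\top v|+h\}$ to it. For $\|v\|\le3\rho$, (7) bounds the sum of the $l$-th moments of the $n$ summands by $l!(C\rho)^l\rho$. Bernstein's inequality gives
$$
\big|B(v)-\tfrac12v^\top H_\pm v\big|\le\epsilon^2\rho^2
$$
except with probability $2e^{-c\epsilon^4\rho}$. For $\rho\ge C_\epsilon p$, a union bound extends this to an $\epsilon^2\rho$-net of the ball of radius $3\rho$.

We now use convexity as in Pollard (1991), taking $\epsilon$ small. Each point of norm at most $5\rho/2$ is a convex combination of net points within $2\epsilon^2\rho$ of it, which bounds $B$ from above. The inequality $B(v)\ge2B(w)-B(2w-v)$, with $w$ a nearby net point, bounds it from below. The error is thus at most $C\epsilon^2\rho^2$ throughout $\|v\|\le2\rho$. Bounding subgradients by difference quotients with step $\epsilon\rho$ proves (i), after renaming $\epsilon$.

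(ii) In a unit direction $v$, one kink contributes at most $|\omega||X^\top v|1\{|r|\le h+\tilde h\}$. By (7), the $l$-th moments sum to at most $l!C^lp$. Apply Bernstein's inequality on a $1/2$-net of the sphere.

(iii) We have $|\omega|/h\le1/(b_1p)$. By the second bound in (7), the $l$-th absolute moments of the summands of $v^\top\nabla^2F_\pm(u)v$ sum to at most $Cl!\{C/(b_1p)\}^{l-1}$. The same holds for $F$. A deviation of size $t$ therefore has probability at most $2\exp\{-cb_1p\min(t,t^2)\}$. A $1/4$-net with $9^p$ points gives both claims. ∎

## Appendix C. Proofs of Theorems 1 and 2

Let $\mathcal B_t=\{u:\|u\|\le t\}$. Call a probability *negligible* if it is eventually smaller than $e^{-Cp}$ for every $C$.

### C.1 Localization and a Gaussian linear term

The unsmoothed gradient at $0$ has mean zero. Its $Z$-block is $O_p(\sqrt n)$. Its $U$-block is conditionally Gaussian with variance $\sum_i\ell_i'(X_i^\top\beta^*)^2$ in each coordinate. With Lemma 1(ii), this shows that $\|\nabla F(0)\|\le C\sqrt{np}$ with probability tending to one, for a constant $C$ free of $b$.

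Set $\rho_0=C_1\sqrt{np}$ with $C_1$ large, and apply Lemma 1(i) at $0$ with dyadic radii. With probability tending to one,
$$
u^\top s>0\quad\text{for every subgradient $s$ of $F$ at $u$, whenever }\rho_0\le\|u\|\le r_0n.\tag{8}
$$
It therefore suffices to count in $\mathcal B_{\rho_0}$, and this ball contains a local minimizer.

Since $p^4/n\to0$, we can choose $a_n$ with $\sqrt{p(p+\log n)/n}\ll a_n\ll1/p$. Let $D=\min_j|X^\top\beta^*-\tau_j|$. Call an observation *near* if $D\le a_n$ and *distant* if $D>a_0$. The constant $a_0>0$ is so small that $\ell'(X^\top\beta^*)Z$ still has an absolutely continuous part given $D>a_0$. For a near observation, let $r_i,\omega_i,h_i$ refer to its closest kink.

Except with negligible probability, all other kink terms are affine on $\mathcal B_{4\rho_0}$. On that ball,
$$
F(u)=\text{const}+F^\circ(u)+G_0^\top u,\qquad F^\circ(u)=\frac12\sum_{i\text{ near}}\omega_i|r_i(u)|_{h_i},\qquad G_0=\sum_{i=1}^n\mu_iX_i .
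$$
Here $\mu_i$ is the slope at $X_i^\top\beta^*$ of those terms of (1) that are not retained in $F^\circ$. In particular, Lemma 1 applies to $F^\circ$ inside this ball, up to a negligible probability.

Let $\mathcal A$ record which observations are near and which are distant, together with the data of those that are neither. Given $\mathcal A$, the near observations are i.i.d. and independent of the distant ones.

We use Prokhorov's theorem: normalized sums of i.i.d. vectors with finite covariance and a nonzero absolutely continuous part converge to a Gaussian law in total variation (see Bally and Caramellino, 2016). It applies to the $Z$-block of the distant part of $G_0$. Given the $(Z_i,W_{i,\pm1})$, the $U$-block is $N(0,\sum_{\rm distant}\mu_i^2\,I)$. Replacing this variance by its conditional mean given $\mathcal A$ costs $O_p(\sqrt{p/n})$ in total variation. The distant part is thus close in total variation to a Gaussian vector with covariance at least $cnI$.

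The near part of $G_0$ differs from its conditional mean given $\mathcal A$ by $O_p(\sqrt{npa_n})=o_p(\sqrt n)$. Shifting such a Gaussian vector by $o(\sqrt n)$ changes its law by $o(1)$ in total variation. We conclude:

> At a total variation cost of $o(1)$, jointly with the near data, $G_0$ may be replaced by a vector $G$ that, given $\mathcal A$, is Gaussian with covariance at least $cnI$ and independent of the near data. The same is true if an independent vector of norm $O_p(p)$ is added to $G$.

We work with $G$ from now on. Its conditional density $\varphi_G$ is at most $(cn)^{-p/2}$.

### C.2 The upper bound in Theorem 1

Write $F^\circ=F_+^\circ-F_-^\circ$ as before. Condition on $\mathcal A$ and the near data. We claim that the expected number of local minimizers of $F^\circ+G^\top u$ in $\mathcal B_{\rho_0}$ is at most
$$
(cn)^{-p/2}\operatorname{vol}\{\partial F^\circ_+(\mathcal B_{\rho_0})\}.\tag{9}
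$$

Suppose $b=0$. Since $G$ has a density, every local minimizer is almost surely a vertex of the arrangement of kink hyperplanes. A vertex $u$ can be a local minimizer only if $s-G\in\partial F_+^\circ(u)$, where $s$ is any fixed element of $\partial F_-^\circ(u)$. The sets $\partial F_+^\circ(u)$ have disjoint interiors, which gives (9).

Suppose $b\ne0$. At a local minimizer, $0\preceq\nabla^2F^\circ\preceq\nabla^2F_+^\circ$, so $\det\nabla^2F^\circ\le\det\nabla^2F_+^\circ$. The area formula, applied to $\nabla F^\circ$ and to the monotone map $\nabla F^\circ_+$, again gives (9).

By Lemma 1(i), with probability tending to one the set in (9) lies in a ball of radius $C\sqrt{np}$. That ball has volume at most $(C'\sqrt n)^p$. Markov's inequality yields $N\le e^{Cp}$. Since there are finitely many local minimizers, each is strict.

### C.3 Proof of Theorem 2

Let $\widetilde F$ be smoothed with $b_1\ge1$, and put $\Gamma=\nabla\widetilde F^\circ$. A *root* is a solution of $\Gamma(u)+G=0$. By Sard's theorem, all roots are almost surely nondegenerate.

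Let $\mathcal E_u$ be events determined by the near data. The area formula, the Cauchy–Schwarz inequality and Lemma 1(iii) give
$$
\begin{aligned}
\mathbb E\sum_{\text{roots }u\in\mathcal B_{2\rho_0}}1_{\mathcal E_u}
&=\int_{\mathcal B_{2\rho_0}}\mathbb E\big[\varphi_G\{-\Gamma(u)\}\,|\det\nabla\Gamma(u)|\,1_{\mathcal E_u}\big]\,du\\
&\le C_2^p\sup_u\mathbb P(\mathcal E_u)^{1/2},
\end{aligned}\tag{10}
$$
where $C_2$ is free of $b$. By (10) and Lemma 1(iii), if $b_1$ exceeds a constant $b^*$, the expected number of roots with $\det\nabla\Gamma<0$ tends to zero.

Apply Lemma 1(i) at $0$ with radius $2\rho_0$ and a small $\epsilon$. It fails with negligible probability, so by (10) its failure contributes $o(1)$ to the expected number of roots. Suppose it holds and $\bar u\in\mathcal B_{\rho_0}$ is a root. Then
$$
\|\Gamma(u)+G-H(u-\bar u)\|\le8\epsilon\rho_0\qquad\text{on }\mathcal B_{2\rho_0}.
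$$
Hence all roots in $\mathcal B_{2\rho_0}$ lie inside the ball $\bar u+\mathcal B_{\rho_0}$, and $\Gamma+G$ points outward on its boundary. The Brouwer degree on that ball is one. The number of roots is therefore one plus twice the number with negative determinant.

It follows that
$$
\mathbb E\,\#\{\text{roots in }\mathcal B_{\rho_0}\}\le1+o(1).\tag{11}
$$
By (8), with probability tending to one there is a root in $\mathcal B_{\rho_0}$ and no stationary point in the surrounding annulus. This proves Theorem 2. ∎

### C.4 A center independent of the closest observations

We return to the objective $F$ of Theorem 1. Choose an auxiliary kernel that vanishes on $[-1/2,1/2]$. Define $\widetilde F$ with this kernel and bandwidths $\tilde h_i=A_0(1+|\omega_i|)p$, where $A_0\ge2$ is a large constant. Section C.3 applies to it.

Define a measure $\mathbb Q$ by summing over the roots $\bar u\in\mathcal B_{\rho_0}$ and taking expectations. By (11), its mass is at most $1+o(1)$. A root exists with probability tending to one, so
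$$
\mathbb P(\mathcal E)\le\mathbb Q(\mathcal E)+o(1)\tag{12}
$$
for every event $\mathcal E$ that does not involve $\bar u$.

Under $\mathbb Q$ we have $G=-\Gamma(\bar u)$. The joint density of $\bar u$, $\mathcal A$ and the near data, relative to Lebesgue measure times $\mathbb P$, is
$$
\varphi_G\{-\Gamma(\bar u)\}\,|\det\nabla\Gamma(\bar u)|.\tag{13}
$$
Call a near observation *flat* if $|r_i(\bar u)|\le\tilde h_i/2$. Flat observations do not enter (13). Consequently, given $\bar u$, $\mathcal A$, the set of flat indices and the other near data, they are i.i.d. under $\mathbb Q$. Their law is the original one conditioned on being flat.

Fix a small $\epsilon>0$, and let $\rho=Rp$ with $R$ a large constant. Let $\zeta\sim N(0,I_p)$ be independent of everything else, and put $\varsigma=\rho/(2M\sqrt p)$. By Section C.1, we may count the local minimizers of
$$
\Phi(u)=F^\circ(u)+(G-\varsigma\zeta)^\top u .
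$$

Apply Lemma 1(ii) with $t=\epsilon R$, and Lemma 1(i) at the radii $\rho,2\rho,4\rho,\dots$. At a fixed center, the total failure probability is at most $e^{-c'Rp}$, with $c'$ free of $R$. For large $R$, (10) transfers these estimates to $\bar u$. Outside a set of $\mathbb Q$-measure $o(1)$, every subgradient $s$ of $\Phi$ at $\bar u+v$ therefore satisfies
$$
\|s-Hv+\varsigma\zeta\|\le5\epsilon\max(\rho,\|v\|)\qquad(\|v\|\le2\rho_0).\tag{14}
$$
We may also assume $\varsigma\|\zeta\|\le\rho/M$. Since $H\succeq(2/M)I$, all stationary points in $\mathcal B_{\rho_0}$ lie within $\rho$ of $\bar u$. In view of (12), this completes the proof of Theorem 1(ii).

### C.5 The lower bound in Theorem 1

Let $\Lambda$ and $\delta_0$ be given by Proposition 1. We may decrease $\delta_0$, so assume $\delta_0\le\epsilon^2$. Below, we omit exceptional sets of $\mathbb Q$-measure $o(1)$.

**Choice of observations.** Let $\Pi$ be the orthogonal projection onto the vectors that have zero $Z$-block and are orthogonal to $\bar u$. Its rank is at least $p-p_0-1$, and $\Pi H=\kappa\Pi$.

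Let $w$ be a large constant, to be specified. By (b) and (e), there is $w'>w$ with $\inf_z\mathbb P(-w'\le\omega_{j_*}\le-w\mid Z=z)>0$. Call a near observation *eligible* if its closest kink is $\tau_{j_*}$ and
$$
|r_i(\bar u)|\le p,\qquad -w'\le\omega_i\le-w,\qquad \|X_i-\Pi X_i\|\le C_3:=1+\sup\|Z\| .
$$
Eligible observations are flat.

By (7) and the positivity and continuity of the density at $\tau_{j_*}$, the probability of being flat at a fixed center lies between $cA_0p/n$ and $CA_0p/n$. The probability of being eligible is at least $c_wp/n$. For large $A_0$, Chernoff's inequality and (10) give at least $cA_0p/2$ flat observations under $\mathbb Q$. They are conditionally i.i.d., so at least $c_w'p$ of them are eligible.

Let $I$ consist of the first $k=\lfloor\gamma p\rfloor$ eligible indices, where $0<\gamma<\min(1,c_w')$ is a small constant. Condition on everything except $\zeta$ and the vectors $x_i=\Pi X_i$, $i\in I$. Nearness, flatness and eligibility depend only on the weights and on $X_i-\Pi X_i$. The density (13) does not involve the $x_i$ either. The $x_i$ are therefore independent standard Gaussian vectors in the range of $\Pi$.

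**Linearized problems.** For $\sigma\in\{-1,1\}^I$, define $\Phi_\sigma$ by replacing $|r_i|_{h_i}$ with $\sigma_ir_i$ in $\Phi$ for each $i\in I$. Put
$$
y=\Pi\zeta,\qquad g=\zeta-\Pi\zeta,\qquad \nu_i=\frac{|\omega_i|}{2\varsigma},\qquad \alpha_i=\nu_i(X_i-\Pi X_i).
$$
In the notation of Proposition 1,
$$
\Phi_\sigma(\bar u+v)=\text{const}+\Psi(v)-\varsigma(y_\sigma+g_\sigma)^\top v,
$$
where $\Psi$ is fixed by the conditioning and does not depend on $\sigma$.

Choose a minimizer $v_\sigma$ over $\|v\|\le\rho$ as a Borel function of $(y_\sigma,g_\sigma)$. Since $\varsigma^2$ is a constant multiple of $p$, we have $\nu_i^2+\|\alpha_i\|^2\le\delta_0/k$ for small $\gamma$. Apply Proposition 1 with $\mathbf e_\sigma=\Pi v_\sigma/\rho$. Outside a set of $\mathbb Q$-measure $\eta+o(1)$, at least $e^{k/2}$ sign vectors satisfy
$$
\sigma_ix_i^\top v_\sigma\ge\frac{\nu_i\,y_\sigma^\top v_\sigma}{1+\sum_j\nu_j^2}-\Lambda\rho\qquad\text{for all }i\in I.\tag{15}
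$$

**Location of the minimizers.** The matrix with rows $x_i^\top$, $i\in I$, has norm at most $3\sqrt p$. The matrix with rows $X_i^\top$ then has norm at most $C\sqrt p$. Uniformly in $\sigma$, the replacement above changes subgradients by at most $Cw'\sqrt{kp}$, which is at most $\epsilon\rho$ for small $\gamma$.

Thus (14) holds for $\Phi_\sigma$ with $6\epsilon$ in place of $5\epsilon$. All its subgradients point outward on $\|v\|=\rho$, so $v_\sigma$ is an interior point and
$$
\|Hv_\sigma-\varsigma\zeta\|\le6\epsilon\rho .
$$
Moreover, $\|y_\sigma-\Pi\zeta\|\le3\epsilon\sqrt p$ and $\|\Pi\zeta\|^2=\{1+o(1)\}p$. Using $\Pi H=\kappa\Pi$ and $\rho=2M\varsigma\sqrt p$, we obtain
$$
y_\sigma^\top v_\sigma\ge(1-C\epsilon)\,\varsigma p/\kappa,
$$
where $C$ depends only on $M$ and $\kappa$.

**Consistency of the signs.** For every $\sigma$ satisfying (15) and every $i\in I$, it follows that
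$$
\sigma_ir_i(\bar u+v_\sigma)\ \ge\ (1-C\epsilon)\frac{|\omega_i|\,p}{2\kappa}-(\Lambda+C_3)Rp-p .
$$
Choose the constants in the order $A_0,\epsilon,R,w,w',\gamma$. Since $b_1<1/(2\kappa)$, we can take $\epsilon$ with $(1-C\epsilon)/(2\kappa)>b_1$. We then take $w$ so large that the right side exceeds $h_i=(b_0+b_1|\omega_i|)p$ whenever $|\omega_i|\ge w$.

With these choices, $\Phi=\Phi_\sigma$ in a neighborhood of $\bar u+v_\sigma$, so this point is a local minimizer of $\Phi$. Different sign vectors give different points, because $\sigma_i$ is the sign of $r_i(\bar u+v_\sigma)$. By (12) and Section C.1,
$$
\mathbb P\big(N\ge e^{\lfloor\gamma p\rfloor/2}\big)\ge1-\eta-o(1).
$$
This proves Theorem 1(i). ∎

## Appendix D. Proof of Theorem 3

Let $L_\pm=\mathbb E\widehat L_\pm$ and
$$
E_\pm(v)=(\widehat L_\pm-L_\pm)(\beta^*+v)-(\widehat L_\pm-L_\pm)(\beta^*).
$$
The $i$-th summand is a Lipschitz function of $X_i^\top v$ with constant $\Omega_i=\sum_{j\ge0}|\omega_{ij}|$. The coordinates of $\Omega_iX_i$ are sub-exponential. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $0<\theta t\le cn$,
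$$
\mathbb E\exp\Big\{\theta\sup_{\|v\|_1\le t}|E_\pm(v)|\Big\}\le\mathbb E\exp\Big\{4\theta t\Big\|\frac1n\sum_i\varepsilon_i\Omega_iX_i\Big\|_\infty\Big\}\le2p\,e^{C\theta^2t^2/n}.
$$
Take $\theta t=c\sqrt{n\log(np)}$ and a union bound over dyadic $t$. With probability at least $1-C/n$,
$$
|E_\pm(v)|\le C\sqrt{\log(np)/n}\,\|v\|_1\qquad\text{whenever }1/n\le\|v\|_1\le2\sqrt p.\tag{16}
$$

Let $\widetilde\beta=\beta^*+v$ be stationary. We may assume $\|v\|_1\ge2/n$, since otherwise the conclusion is immediate. Choose $s_\pm\in\partial\widehat L_\pm(\widetilde\beta)$ and $z\in\partial\|\widetilde\beta\|_1$ with $s_+-s_-+\lambda z=0$. For $0<\epsilon\le1/2$, convexity gives
$$
\epsilon\,(s_+-s_-)^\top v\ge\widehat L_+(\widetilde\beta)-\widehat L_+(\widetilde\beta-\epsilon v)-\widehat L_-(\widetilde\beta+\epsilon v)+\widehat L_-(\widetilde\beta).
$$
The population version of the right side equals
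$$
\{L(\widetilde\beta)-L(\widetilde\beta-\epsilon v)\}-\{L_-(\widetilde\beta+\epsilon v)-2L_-(\widetilde\beta)+L_-(\widetilde\beta-\epsilon v)\}.
$$
By the convexity of $L$ and Condition (c), the first expression in braces is at least $\epsilon\|v\|^2/M$. By conditioning on $X_{-1}$ as in (7), the second is at most
$$
\sum_j\mathbb E\big[|\omega_j|\,\epsilon|X^\top v|\,1\{|X^\top\widetilde\beta-\tau_j|\le\epsilon|X^\top v|\}\big]\le C\epsilon^2\|v\|^2 .
$$

Fix $\epsilon$ small, and then take the constant in the lower bound on $\lambda$ large. By (16),
$$
(s_+-s_-)^\top v\ge\frac{\|v\|^2}{2M}-\frac\lambda2\|v\|_1 .
$$
If $S$ is the support of $\beta^*$, then $z^\top v\ge\|v_{S^c}\|_1-\|v_S\|_1$. Combining the last two inequalities with stationarity gives
$$
\frac{\|v\|^2}{2M}+\frac\lambda2\|v_{S^c}\|_1\le\frac{3\lambda}2\|v_S\|_1\le\frac{3\lambda}{2}\sqrt{s^*}\,\|v\| .
$$
Both bounds follow. ∎

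## References

Achlioptas, D. and Peres, Y. (2004). The threshold for random $k$-SAT is $2^k\log2-O(k)$. *Journal of the American Mathematical Society*, 17:947–973.

Asgari, K., Montanari, A., and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22:2442–2485.

du Plessis, M. C., Niu, G., and Sugiyama, M. (2015). Convex formulation for learning from positive and unlabeled data. *International Conference on Machine Learning*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, M., Ning, Y., Smith, M. A., and Zhao, Y.-Q. (2024). Inference with non-differentiable surrogate loss in a general high-dimensional classification framework. arXiv:2405.11723.

Liu, Y., Wang, Y., Kosorok, M. R., Zhao, Y., and Zeng, D. (2018). Augmented outcome-weighted learning for estimating optimal dynamic treatment regimens. *Statistics in Medicine*, 37:3776–3788.

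Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616.

Maillard, A., Ben Arous, G., and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46:2747–2774.

Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *Advances in Neural Information Processing Systems*, 26.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199.

Wang, P., Díaz, M., and Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

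Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107:1106–1118.

Zhao, Y.-Q., Laber, E. B., Ning, Y., Saha, S., and Sands, B. E. (2019). Efficient augmentation and relaxation learning for individualized treatment rules using observational data. *Journal of Machine Learning Research*, 20:1821–1843.
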